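\documentclass[10pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathcal P(\Omega)}
\newcommand{\rin}{\rho^{\mathrm{in}}}
\newcommand{\rdes}{\rho_{\mathrm{des}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}{Lemma}[section]
\newtheorem{rmrk}{Remark}[section]
\newtheorem{ass}{Assumption}
\newtheorem{prblm}{Problem}

\title[Static controls for pattern formation]{Static controls approximate every pattern from generic initial densities in an anisotropic mean-field model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
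We ask which patterns can be produced in the mean-field control problem of Burger, Kreusser and Totzeck. There the control is the orientation and the scaling of an anisotropic interaction force on the two-dimensional torus, and it does not depend on time. We assume that the force coefficients have compact support and satisfy sign conditions which hold for truncated K\"ucken--Champod forces. For every initial density in an open and dense set of smooth positive densities, every target probability measure and every $\delta>0$, we construct a smooth control under which the solution remains within Wasserstein distance $\delta$ of the target at all large times. The same control works for the particle system with probability tending to one. The upper bound on the scaling depends on the data and on $\delta$, and for forces which repel at short range no bound serves all targets. For prescribed bounds we give a pointwise condition which is necessary for a pattern to be a limit of steady states, and we show that a nondegenerate form of it suffices to keep solutions near the pattern.
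\end{abstract}

\maketitle

\section{Introduction}

Cells which attract and repel their neighbours can organise themselves into spots, rings and stripes. If the forces depend on a direction field carried by the tissue, the stripes follow that field. K\"ucken and Champod \cite{KC} proposed this mechanism for the formation of fingerprints. Their model belongs to the class
\begin{equation}\label{eq:particles}
\frac{\mathrm d x_j}{\mathrm d t}=\frac1N\sum_{k\ne j}F\bigl(x_j-x_k,u(x_j)\bigr),\qquad j=1,\dots,N,
\end{equation}
where $u=(\theta,\eta)$ gives the local orientation and scaling of the force. For constant $u$, line patterns and their linear stability were analysed in \cite{BDKMS,CDKS}. For variable $u$, realistic ridge systems were simulated in \cite{DGHKS}.

Burger, Kreusser and Totzeck \cite{BKT} turned the question around and looked for a field $u$ which produces a given pattern. They minimise a regularised Wasserstein distance between the state at a large time and the target. They derive optimality conditions, prove convergence of the particle controls for large regularisation, and compute constant controls. Their stated aim is to obtain complex patterns with prescribed features from spatially inhomogeneous controls. This leaves open whether the distance can be made small at all, and for which targets.

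There are reasons for doubt. The control cannot react to the state, and it exerts no force of its own, since it only changes how a cell responds to its neighbours. Moreover, one field has to set the cells in motion, guide them while all forces change, and finally stop them.

We show that every target can nevertheless be approximated. Let the forces satisfy Assumption~\ref{ass}, and let $\rin$ be a smooth positive density satisfying the generic condition \eqref{eq:nondeg}. For every probability measure $\rdes$ and every $\delta>0$, Theorem~\ref{thm:main} gives a smooth time-independent control and a time $T$ such that the mean-field solution satisfies
\[
W_2(\rho_t,\rdes)<\delta\qquad\text{for all }t\ge T .
\]
The solution can also be made to pass near any finite list of patterns first. The conclusion is stable under weak perturbations of the initial measure, so it carries over to \eqref{eq:particles} uniformly in time. The size of $\eta$ depends on the data and on $\delta$, and for forces which repel at short range this cannot be avoided (Remark~\ref{rem:bound}). When bounds on $\eta$ are prescribed, the relevant quantity is an explicit scalar function $\Gamma$ of the pattern (Theorems~\ref{thm:hold} and~\ref{thm:steer}).

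Controllability of continuity equations has mostly been studied with time-dependent controls; see \cite{DMR} for the linear equation and \cite{GPS,PR} for nonlocal ones. Autonomous fields which transport one measure to another are constructed in \cite{DF}, and fields which match finitely many points in \cite[Proposition~6]{AHZ}. In these two works the velocity is chosen freely and the particles do not interact. Patterned anisotropy is used in \cite{SC} to guide clusters in simulations of an active fluid. We know of no earlier controllability result for \eqref{eq:particles} or its mean-field limit.

The main new ingredient is a rectification effect. Where $\Gamma<0$ and $\theta$ rotates quickly across a family of curves, most cells lock onto these curves. They then travel in a direction fixed by the sense of the rotation, whatever the direction in which their neighbours pull. We use this to build disjoint lanes, and we delay the cells on them so that only a small group is in transit at any time. The phase equation behind the effect is Adler's \cite{Adler}. Splitting the mass into small pieces and giving up a remainder is borrowed from \cite{DMR}, and the use of disjoint paths from \cite{AHZ}.

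Section~\ref{sec:problem} describes the problem, and Section~\ref{sec:lock} establishes the locking effect. Section~\ref{sec:bounded} treats controls with prescribed bounds. The main theorem is proved in Section~\ref{sec:main} and applied to the particle system in Section~\ref{sec:discrete}. Section~\ref{sec:conclusion} lists what remains open.

\section{Description of the problem}\label{sec:problem}

In this section we fix the forces, the state equation and the class of initial data. The domain is $\Omega=\R^2/\Z^2$, and $x-y$ denotes a shortest representative of the difference of two points.

\subsection{Interaction forces}
Fix $\chi\in[0,1)$ and $\eta_{\min}>0$. For $u=(\theta,\eta)\in\R\times[\eta_{\min},\infty)$, the force of \cite{BKT} is
\[
F(d,u)=\eta f_R(\eta|d|)\,d+\eta f_A(\eta|d|)\,R_\theta\begin{pmatrix}1&0\\0&\chi\end{pmatrix}R_\theta^T d,
\]
where $R_\theta$ is the rotation by $\theta$. Its coefficients along the two principal axes are
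\[
f_1=f_R+f_A,\qquad f_2=f_R+\chi f_A .
\]
We write $M_k(g)=\int_0^\infty g(\xi)\xi^k\dd\xi$. The following is assumed throughout.

\begin{ass}\label{ass}
The functions $f_R,f_A\in C^1([0,\infty))$ vanish on $[\eta_{\min}/2,\infty)$, and
\begin{itemize}
\item[(a)] $M_k(f_1)<0<M_k(f_2)$ for $k=3$ and $k=5$;
\item[(b)] there is $d_0>0$ with $f_A(d_0)\neq0$ such that $f_1$ takes both signs in every neighbourhood of $d_0$.
\end{itemize}
\end{ass}

The interaction range is thus at most $\eta_{\min}/(2\eta)\le1/2$, so $F$ is well defined on the torus. Condition (a) says that the force is attractive on average along one axis and repulsive on average along the other. Condition (b) describes the change from repulsion to attraction along the first axis.

\begin{rmrk}
The coefficients used in \cite{BKT} are $f_R(\xi)=(270\xi^2+0.1)e^{-100\xi}$ and $f_A(\xi)=-35\xi e^{-95\xi}$, with $\chi=0.2$ and $\eta_{\min}=0.9$. Direct integration gives
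\[
10^8\bigl(M_3(f_R),M_3(f_A)\bigr)\approx(3.84,-10.86),\qquad 10^{12}\bigl(M_5(f_R),M_5(f_A)\bigr)\approx(148.08,-360.86).
\]
Also $f_1(0)>0>f_1(0.01)$, and $f_1$ is analytic. A smooth cut-off between $0.4$ and $0.45$ changes the four numbers by less than $10^{-6}$. The truncated forces therefore satisfy Assumption~\ref{ass} for all $\chi\le0.35$.
\end{rmrk}

\subsection{State model}
Let $\PP$ be the space of probability measures with the weak topology. Both Wasserstein distances $W_1$ and $W_2$ induce this topology, and $W_2^2\le W_1$ because $\diam\Omega<1$. A \emph{control} is a smooth map $u=(\theta,\eta)\colon\Omega\to\R\times[\eta_{\min},\infty)$. The state equation is
\begin{equation}\label{eq:state}
\partial_t\rho_t+\nabla\cdot\bigl(\rho_t\,V(x,u(x);\rho_t)\bigr)=0,\qquad V(x,u;\mu)=\int_\Omega F(x-y,u)\dd\mu(y).
\end{equation}
The kernel $F(x-y,u(x))$ is Lipschitz. Hence each $\rho_0\in\PP$ has a unique global solution, which is the push-forward of $\rho_0$ along the trajectories of $\dot X=V(X,u(X);\rho_t)$; see \cite{Dob}. We call these trajectories \emph{cells}. Since $F(0,u)=0$, the empirical measure of \eqref{eq:particles} solves \eqref{eq:state}. As in \cite{BKT}, $\mu$ is a \emph{steady state} if $V(x,u(x);\mu)=0$ on $\supp\mu$.

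Put $v_{\max}=\sup_\xi\xi(|f_R(\xi)|+|f_A(\xi)|)$. For every control,
\begin{equation}\label{eq:speed}
|V|\le v_{\max},\qquad W_1(\rho_t,\rho_{t'})\le v_{\max}|t-t'| .
\end{equation}

\subsection{Control problem in the macroscopic setting}
The cost functional of \cite{BKT}, with control space $H^2$, is
\begin{equation}\label{eq:cost}
\mathcal J(\rho_T,u)=\frac12W_2^2(\rho_T,\rdes)+\frac{\lambda_1}2\|\theta-\theta_{\rm ref}\|_{H^2}^2+\frac{\lambda_2}2\|\eta-\eta_{\rm ref}\|_{H^2}^2 ,
\end{equation}
where $T$ is large. We require the first term to be small for all large $T$ at once.

\begin{prblm}\label{prob}
Given $\rin,\rdes\in\PP$ and $\delta>0$, find a control for which the solution with $\rho_0=\rin$ satisfies $W_2(\rho_t,\rdes)<\delta$ for all sufficiently large $t$.
\end{prblm}

Some condition on $\rin$ is needed. The force is odd in $d$, so the uniform density is a steady state for every control. We call a smooth positive probability density $\rin$ \emph{nondegenerate} if
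\begin{equation}\label{eq:nondeg}
\det D^2\rin(x)\ne0\quad\text{and}\quad\nabla\Delta\rin(x)\ne0\qquad\text{whenever }\nabla\rin(x)=0 .
\end{equation}
This condition is open in $C^\infty$. It is also dense: Morse functions are dense, and the second condition can be achieved by small localised cubic perturbations. If $\rin$ is nondegenerate, so is $1+\alpha(\rin-1)$ for $0<\alpha\le1$. Nondegenerate densities can therefore be arbitrarily close to the uniform one.

\section{Motion of cells in a rapidly rotating tensor field}\label{sec:lock}

In this section we describe the velocities available to a cell, and we show how a static control selects one of them.

\subsection{Attainable velocities}
Identify $\R^2$ with $\mathbb C$, keeping the dot for the real scalar product. Set
\[
a(x,\eta;\mu)=\int\eta f_R(\eta|x-y|)(x-y)\dd\mu(y),\qquad b(x,\eta;\mu)=\int\eta f_A(\eta|x-y|)(x-y)\dd\mu(y).
\]
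These functions do not involve $\theta$. For $\eta$ in a compact interval they are Lipschitz in $(x,\eta,\mu)$, with the distance $W_1$ in the last variable. The matrix in $F$ acts by $b\mapsto\frac{1+\chi}2b+\frac{1-\chi}2e^{2i\theta}\bar b$, so
\begin{equation}\label{eq:circle}
V=c+e^{2i\theta}q,\qquad c=a+\tfrac{1+\chi}2\,b,\qquad q=\tfrac{1-\chi}2\,\bar b .
\end{equation}
As $\theta$ varies, $V$ runs through the circle with centre $c$ and radius $r=|q|$. The origin lies inside this circle exactly when the quantity
\[
\Gamma(x,\eta;\mu)=|c|^2-r^2=(a+b)\cdot(a+\chi b)
\]
is negative. For a unit vector $\tau$ write $c\bar\tau=c_\parallel+ic_\perp$, and define
\[
\ell=r-|c_\perp|,\qquad S=c_\parallel+\sqrt{r^2-c_\perp^2}\quad(\text{if }\ell>0).
\]
If $\ell>0$, the line $\R\tau$ cuts the circle twice, and $S\tau$ is the intersection which lies further in the direction $\tau$. We shall use three elementary facts.
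\begin{itemize}
\item[(F1)] We have $\ell>0$ and $S>0$ if and only if the ray $(0,\infty)\tau$ meets the open disc bounded by the circle.
\item[(F2)] If $\Gamma<0$, then $\min\{\ell,S\}\ge r-|c|\ge-\Gamma/v_{\max}$ for every $\tau$. The last inequality holds because $r+|c|=\max_\theta|V|$.
\item[(F3)] If $\ell>0$ and $c_\parallel<0$, then $S$ has the sign of $-\Gamma$.
\end{itemize}

\subsection{Lanes and phase locking}
A \emph{lane} is a smooth orientation-preserving embedding $\Lambda\colon[0,L]\times[-2,2]\to\Omega$ together with a smooth function $\eta\ge\eta_{\min}$ on its image. We denote its coordinates by $(\sigma,\zeta)$ and put $\tau=\partial_\sigma\Lambda/|\partial_\sigma\Lambda|$. On a lane, all the quantities above are evaluated with this $\eta$ and this $\tau$. We consider controls which use the given $\eta$ on the lane and satisfy there
\begin{equation}\label{eq:helix}
2\theta=\phi-\zeta/w ,
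\end{equation}
with constants $\phi\in\R$ and $w>0$. Where $\ell>0$, let $\omega$ be an argument of $q\bar\tau$, and set
\[
z=2\theta+\omega,\qquad z_*=-\arcsin(c_\perp/r).
\]
Along a cell we evaluate these at $(X(t),\rho_t)$ and choose $\omega(t)$ continuous.

\begin{lmm}\label{lem:lock}
Fix a lane and $\eps>0$. For every sufficiently small $\gamma>0$ there are $C,w_0>0$ with the following property. Take any control satisfying \eqref{eq:helix} with $w\le w_0$ and arbitrary $\phi$, and any solution of \eqref{eq:state}. Suppose that during $[0,t']$ a cell stays in the lane, that $\ell\ge\eps$ along it, and that
\begin{equation}\label{eq:phase}
\dist\bigl(z(0)+z_*(0),\,\pi+2\pi\Z\bigr)\ge\gamma .
\end{equation}
Then the following hold.
\begin{itemize}
\item[(i)] For $Cw\le t\le t'$ we have $\dot\sigma\ge\eps/(2|\partial_\sigma\Lambda|)$ whenever $S\ge\eps$, and $\dot\sigma<0$ whenever $S\le-\eps$.
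\item[(ii)] On $[0,t']$ the function $\omega$ is $C$-Lipschitz, and $|\zeta(t)-\zeta(0)|\le w\bigl(3\pi+|\omega(t)-\omega(0)|\bigr)$.
\end{itemize}
\end{lmm}

\begin{proof}
By \eqref{eq:speed}, the functions $c$, $q$ and $\tau$ are Lipschitz in time along the cell, with constants depending only on the lane. Moreover $r\ge\eps$ and $|c_\perp|/r\le1-\eps/v_{\max}$. Hence $\omega$ and $z_*$ have a Lipschitz constant $C_1$ which is independent of $w$, $\phi$ and the solution, and $|z_*|\le\pi/2-2\gamma$ for small $\gamma$.

By \eqref{eq:circle}, $V\bar\tau=c_\parallel+ic_\perp+re^{iz}$. Since $\Lambda$ preserves orientation, $\nabla\zeta=|\nabla\zeta|\,i\tau$. Thus $\dot\zeta=|\nabla\zeta|(c_\perp+r\sin z)$, and almost everywhere
\[
\dot z=-\frac{r|\nabla\zeta|}{w}\,(\sin z-\sin z_*)+\dot\omega .
\]
By \eqref{eq:phase} we may choose the branch of $\omega$ so that $z(0)$ lies in the union of the three intervals
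\[
[-\pi-z_*+\gamma,\;z_*-\gamma],\qquad[z_*-\gamma,\;z_*+\gamma],\qquad[z_*+\gamma,\;\pi-z_*-\gamma].
\]
The function $\sin z-\sin z_*$ is negative on the first and positive on the third, and on both it is bounded away from zero in terms of $\gamma$. For small $w$, the phase $z$ therefore moves towards the middle interval with speed at least $c_1/w$ on both outer ones, where $c_1>0$ is independent of $w$. The endpoints move with speed at most $C_1$. So $z$ stays in the union, enters the middle interval by time $Cw$, and remains there.

In particular $|z|\le3\pi/2$, which gives (ii) because $\zeta=w(\phi+\omega-z)$. For $t\ge Cw$ we have $|V-S\tau|=r|e^{iz}-e^{iz_*}|\le v_{\max}\gamma$. Since $\nabla\sigma\cdot\tau=1/|\partial_\sigma\Lambda|$, assertion (i) follows once $v_{\max}\gamma\,|\nabla\sigma||\partial_\sigma\Lambda|\le\eps/2$ on the lane.
\end{proof}

Condition \eqref{eq:phase} excludes only a small part of the mass.

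\begin{lmm}\label{lem:phase}
Let $\mu\in\PP$, and let $Q$ be an open subset of a lane on which $\ell\ge\eps$ for the measure $\mu$. Given $w>0$ and $\gamma\in(0,1)$, there are $\phi$, an open set $O\subset Q$ and a neighbourhood $\mathcal N$ of $\mu$ with the following property. For all $\rho_0\in\mathcal N$ we have $\rho_0(O)\ge(1-\gamma)\mu(Q)$, and every cell starting in $O$ satisfies \eqref{eq:phase}.
\end{lmm}

\begin{proof}
Let $O$ be the subset of $Q$ where the distance in \eqref{eq:phase}, computed for $\mu$, exceeds $2\gamma$. The mean of $\mu(O)$ over $\phi\in[0,2\pi]$ is $(1-2\gamma/\pi)\mu(Q)$. Choose $\phi$ with at least this value. The claims follow because $\rho_0\mapsto\rho_0(O)$ is lower semicontinuous and $e^{i(z+z_*)}$ is continuous in the measure, uniformly on $Q$.
\end{proof}

\section{Controls with prescribed bounds}\label{sec:bounded}

In this section $\eta$ takes values in a compact interval $I\subset[\eta_{\min},\infty)$. We prescribe controls on finitely many disjoint lanes, by formulas which remain valid on slightly larger sets. A partition of unity then extends them smoothly to $\Omega$ with $\eta\in I$. The choice of extension plays no role.

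\subsection{Holding a pattern}
We call $\nu\in\PP$ \emph{pinnable in $I$} if for every $y\in\supp\nu$ there is $\eta_0$ in the interior of $I$ such that $b(y,\eta_0;\nu)\ne0$ and $\Gamma(y,\cdot\,;\nu)$ takes both signs in every neighbourhood of $\eta_0$. Any simple interior zero of $\Gamma(y,\cdot\,;\nu)$ qualifies. Indeed, $b=0$ at a zero forces $a=0$ and hence $\partial_\eta\Gamma=0$.

\begin{lmm}\label{lem:trap}
Let $\nu$ be pinnable in $I$. There are $\eps_0,\delta_0\in(0,1)$ such that every $y\in\supp\nu$ has a unit vector $\tau$ and values $\eta^-,\eta^+\in I$ with the following properties. For $x\in B(y,2\delta_0)$, $W_1(\mu,\nu)\le\delta_0$ and $\eta$ between $\eta^-$ and $\eta^+$, we have $\ell\ge\eps_0$, and $q$ stays in a fixed open half-plane whose boundary contains $0$. Moreover $S\ge\eps_0$ for $\eta=\eta^-$, and $S\le-\eps_0$ for $\eta=\eta^+$.
\end{lmm}

\begin{proof}
At $(y,\eta_0;\nu)$ we have $|c|=r>0$. Put $\tau=-c/|c|$, so that $\ell=r$ and $c_\parallel=-r$ at this point. Choose $\eta^\pm$ close to $\eta_0$ with $\pm\Gamma(y,\eta^\pm;\nu)>0$. By (F3) and continuity, the assertions hold on a ball $B(y,3\delta_y)$ for $W_1(\mu,\nu)\le\delta_y$, with constants $\eps_y,\delta_y\in(0,1)$. Cover $\supp\nu$ by finitely many balls $B(y,\delta_y)$ and take the smallest constants.
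\end{proof}

A \emph{trap} is a rectangular piece of lane in such a ball, with constant direction $\tau$, on which $\eta=\eta^-$ near the entrance, $\eta=\eta^+$ near the far end, and $\eta$ lies between these values elsewhere. Suppose that $W_1(\rho_t,\nu)\le\delta_0$ and that Lemma~\ref{lem:lock} applies to a cell with $\eps\le\eps_0$. After time $Cw$, this cell cannot leave a trap through either end. During its stay in the trap, $\omega$ varies by less than $\pi$.

\begin{thrm}\label{thm:hold}
Let $\nu\in\PP$.
\begin{itemize}
\item[(a)] If $\nu$ is a weak limit of steady states of controls with $\eta\in I$, then $\Gamma(y,\cdot\,;\nu)$ has a zero in $I$ for every $y\in\supp\nu$.
\item[(b)] If $\nu$ is pinnable in $I$ and $\delta>0$, there is a control with $\eta\in I$ such that every solution starting in some neighbourhood of $\nu$ satisfies $W_1(\rho_t,\nu)<\delta$ for all $t\ge0$.
\end{itemize}
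\end{thrm}

\begin{proof}
(a) Let $\nu_n\to\nu$ be steady states of the controls $(\theta_n,\eta_n)$. Choose $y_n\in\supp\nu_n$ with $y_n\to y$. By \eqref{eq:circle}, $\Gamma(y_n,\eta_n(y_n);\nu_n)=0$. Every limit point of $\eta_n(y_n)$ is a zero as required.

(b) We may assume $\delta\le\delta_0$. Take a grid with $\nu$-null lines whose squares have diameter less than $\delta/4$. Each square meeting $\supp\nu$ lies in a ball of Lemma~\ref{lem:trap}. Inside it take a finer grid parallel to the corresponding $\tau$, again with $\nu$-null lines, and shrink the small squares slightly. This gives finitely many disjoint closed squares. They contain smaller concentric open squares $Q_i$ with $\sum_i\nu(Q_i)>1-\delta/4$. Make each closed square a trap, parametrised so that $Q_i\subset\{|\zeta|<1\}$.

Choose $\gamma<\delta/4$ and then $w$ small, and apply Lemmas~\ref{lem:lock} and~\ref{lem:phase} with $\eps=\eps_0$. As long as $W_1(\rho_t,\nu)\le\delta$, no cell starting in one of the resulting sets $O_i$ leaves its trap. It cannot reach an end before time $Cw$, it cannot pass an end afterwards, and $|\zeta(t)-\zeta(0)|\le4\pi w<1$. Hence $W_1(\rho_t,\nu)\le\delta/4+\delta/4+\gamma<\delta$. By continuity this holds for all times.
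\end{proof}

\subsection{Steering along a path}
We now move the mass before trapping it. The next theorem says that a static control can follow a path of measures along which $\Gamma$ is negative.

\begin{thrm}\label{thm:steer}
Let $\nu$ be pinnable in a compact interval $I_0\subset I$. Let $\delta_0$ be given by Lemma~\ref{lem:trap} for $I_0$, and let $0<\delta\le\delta_0$. Let $\mu^0\in\PP$ have no atoms, and let $\mu^s=(\Psi_s)_\#\mu^0$, where $\Psi\colon[0,1]\times\Omega\to\Omega$ is continuous and $\Psi_0=\mathrm{id}$. Assume the following.
\begin{itemize}
\item[(H1)] There are a connected, dense, open set $G$ with $\mu^0(G)=\mu^1(G)=1$ and a smooth function $\eta_G\colon G\to I$ such that
\[
\sup\bigl\{\Gamma(x,\eta_G(x);\mu^s):x\in G,\ s\in[0,1]\bigr\}<0 .
\]
\item[(H2)] We have $W_1(\mu^1,\nu)\le\delta^2/4$. For $\mu^1$-almost every $y$ with $\dist(y,\supp\nu)<\delta$, the function $b(y,\cdot\,;\mu^1)$ has no zero in $I$.
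\end{itemize}
Then there are a control with $\eta\in I$, a time $T$, a nondecreasing map $t(\cdot)\colon[0,1]\to[0,T]$ and a neighbourhood $\mathcal N$ of $\mu^0$ such that every solution with $\rho_0\in\mathcal N$ satisfies
\[
W_1(\rho_{t(s)},\mu^s)<\delta\quad(0\le s\le1),\qquad W_1(\rho_t,\nu)<\delta\quad(t\ge T).
\]
\end{thrm}

\begin{proof}
We first choose tolerances, then the lanes, and only then $\gamma$ and $w$.

\emph{Step 1: access to the traps.} By (H2) and Markov's inequality, the points at distance at least $\delta$ from $\supp\nu$ have $\mu^1$-measure at most $\delta/4$. So there is a compact set $E\subset G$ with $\mu^1(E)\ge1-\delta/3$ such that every $y\in E$ satisfies $\dist(y,\supp\nu)<\delta$ and $b(y,\cdot\,;\mu^1)\neq0$ on $I$.

Fix $y\in E$. It lies in a ball of Lemma~\ref{lem:trap}, whose data we denote by $\tau_y$ and $\eta_y^\pm$. Consider the relatively open set
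\[
\bigl\{(\eta,\tau)\in I\times\mathbb S^1:\ \ell>0\text{ and }S>0\text{ at }(y,\eta;\mu^1)\bigr\}.
\]
By (F1), its fibre over each $\eta$ is the radial projection of a nonempty open disc with the origin removed. The fibres are nonempty and connected, so the set is connected. It contains $(\eta_G(y),1)$ by (F2), and it contains $(\eta^-_y,\tau_y)$. We can therefore join these two points within the set by finitely many moves, each of which either changes $\eta$ or turns $\tau$ by less than $\pi/2$.

We realise these moves along a polygon. Its first edge has direction $1$, it has a corner for each turn, and $\eta$ changes along the edges. Each edge is ten times shorter than the preceding one. The polygon is simple: if edge $k+1$ has length $h$, its endpoint has distance $h$ from edge $k$, and the later edges have total length at most $h/9$. Round the corners and thicken the curve slightly in normal coordinates. On the first edge let the scaling start as $\eta_G(x)$ and pass to the constant $\eta_G(y)$ by convex interpolation. Let the last edge end with a trap. We call the result a \emph{terminal piece}.

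Terminal pieces can be made arbitrarily small, and $\ell$ and $S$ depend only on $(x,\eta,\tau,\mu)$. Hence $y$ has an open neighbourhood $B_y\subset G$, contained in its ball from Lemma~\ref{lem:trap}, with the following property. On all such pieces placed in $B_y$, the functions $\ell$ and $S$ have a common positive lower bound before the trap, for all $\mu$ near $\mu^1$. Cover $E$ by finitely many $B_y$. Using also (H1) and (F2), we find $\eps\in(0,\eps_0]$ and $\delta_1\in(0,\delta/4]$ such that $\min\{\ell,S\}\ge\eps$ in both of the following situations:
\begin{itemize}
\item[(A)] $x\in G$, $\eta=\eta_G(x)$, $\tau$ is arbitrary, and $\min_sW_1(\mu,\mu^s)\le\delta_1$;
\item[(B)] $x$ lies before the trap on a terminal piece in one of the chosen $B_y$, and $W_1(\mu,\mu^1)\le\delta_1$.
\end{itemize}
Note that $W_1(\mu,\mu^1)\le\delta_1$ implies $W_1(\mu,\nu)\le\delta/2$, so the traps work for such $\mu$.

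\emph{Step 2: sites.} Fix $\kappa<\delta_1/7$ so small that every ball of radius $3\kappa$ centred in $E$ lies in one of the chosen $B_y$. Fix an integer $J\ge1$ with $|\Psi_s-\Psi_{s'}|\le\kappa$ for $|s-s'|\le1/J$.

We apply Vitali's covering theorem for Radon measures \cite[Theorem~2.8]{Mat} to small discs with $\mu^0$-null boundary. Since $\mu^0$ has no atoms, this gives disjoint closed discs $P_{i,0}\subset G$, $i=1,\dots,n$, with centres $x_i$, and smaller concentric open discs $Q_i$, such that
\[
\diam\Psi_s(P_{i,0})<\kappa\quad(0\le s\le 1),\qquad m_i:=\mu^0(Q_i)\le\kappa,\qquad\sum_im_i\ge1-\kappa .
\]
For $1\le j\le J$ choose successively closed discs $P_{i,j}\subset G\cap B(\Psi_{j/J}(x_i),2\kappa)$ of diameter less than $\kappa$, each disjoint from all earlier discs. This is possible because $G$ is dense and a ball of radius $2\kappa$, being connected, is not covered by finitely many disjoint closed sets of diameter less than $\kappa$.

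We call the discs $P_{i,j}$ \emph{sites}. Each is divided into a thin annular \emph{collar} along its boundary and an open \emph{inner disc}, which for $j=0$ contains $\overline{Q_i}$. We call $i$ \emph{good} if $\Psi_1(Q_i)$ meets $E$. In that case $P_{i,J}$ lies in one of the $B_y$. Moreover
\begin{equation}\label{eq:bad}
\sum_{i\text{ not good}}m_i\le\mu^1(\Omega\setminus E)\le\delta/3 .
\end{equation}

\emph{Step 3: lanes.} We draw disjoint smooth simple curves in $G$. Curve $i$ starts at $x_i$ and leaves $P_{i,0}$ along a radius. It crosses $P_{i,1},\dots,P_{i,J-1}$ in this order along diameters, and runs to the centre of $P_{i,J}$ along a radius in direction $1$. It meets the sites nowhere else. The connecting arcs can be drawn one after another. At every stage, the sites and the arcs already drawn form disjoint chains without cycles. Each chain has arbitrarily thin neighbourhoods which are topological discs, so the complement of the chains in $G$ is still connected.

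For good $i$, use the last radius as the first edge of a terminal piece, with all turns, all changes of scaling and the trap inside the inner disc. Thicken the curves to disjoint thin lanes in $G$, in such a way that each lane enters and leaves its sites along cross-sections $\sigma=\mathrm{const}$. Then deform lane $i$ by a diffeomorphism compactly supported in the inner disc of $P_{i,0}$, so that $\overline{Q_i}\subset\{\sigma>0,\ |\zeta|<1\}$. It suffices to inflate a small disc inside the lane.

Outside the inner discs of the good final sites we use the scaling $\eta_G(x)$ on all lanes. We keep this rule after the deformations of the next step.

\emph{Step 4: delays.} In polar coordinates on a collar consider the map
\[
(\varrho,\alpha)\mapsto\bigl(\varrho,\alpha+2\pi k\,h(\varrho)\bigr),\qquad k\in\mathbb N,
\]
where $h$ is smooth, equal to $0$ near the inner circle and equal to $1$ near the outer circle. It extends by the identity to a diffeomorphism of $\Omega$, and it affects only one lane. Before this twist, each passage of the lane through the collar lies in a sector of angle less than $\pi$. Afterwards, every path in the lane which crosses the collar turns around the centre by at least $(2k-1)\pi$. By \eqref{eq:speed}, we can thus make the crossing time exceed any given number.

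Number the transfer from $P_{i,j}$ to $P_{i,j+1}$ by $p=jn+i$, so that $1\le p\le nJ$. Put $t_0=1$. Given $t_{p-1}$, twist the collar of $P_{i,j}$ so that crossing it takes longer than $t_{p-1}$. Lane $i$ is now final up to its entrance $\sigma=\sigma_p$ into $P_{i,j+1}$, and we set
\begin{equation}\label{eq:times}
t_p=t_{p-1}+\frac2\eps\int_0^{\sigma_p}\max_\zeta|\partial_\sigma\Lambda_i|\dd\sigma .
\end{equation}
A cell which satisfies $\dot\sigma\ge\eps/(2|\partial_\sigma\Lambda_i|)$ from time $1$ on has reached $\sigma_p$ by time $t_p$.

Let $t^*=t_{nJ}$. Twist the collars of the good final sites so that crossing them takes longer than $t^*$. As in \eqref{eq:times}, choose $T>t^*$ such that a cell on a good lane with the same lower bound on $\dot\sigma$ has entered its trap by time $T$. Finally, twist the other final collars so that crossing them takes longer than $T$.

\emph{Step 5: the dynamics.} The lanes are now fixed. Choose $\gamma\le\kappa$ so that Lemma~\ref{lem:lock} applies to all of them, with common constants $C,w_0$. Choose $w\le w_0$ so small that $Cw\le1$, that $w(4\pi+CT)<1$, and that no cell starting in $Q_i$ can reach the boundary of its lane before time $Cw$. Lemma~\ref{lem:phase} provides constants $\phi_i$, sets $O_i\subset Q_i$ and a neighbourhood $\mathcal N$ of $\mu^0$. This determines the control. For $\rho_0\in\mathcal N$, let \emph{group $i$} be a part of $\rho_0|_{O_i}$ of mass $(1-\gamma)m_i$, carried along by the flow.

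We claim that
\begin{equation}\label{eq:boot}
\begin{aligned}
\min_sW_1(\rho_t,\mu^s)&\le\delta_1&&\text{for }0\le t\le t^*,\\
W_1(\rho_t,\mu^1)&\le\delta_1&&\text{for }t^*\le t\le T,\\
W_1(\rho_t,\nu)&\le\delta&&\text{for }t\ge T.
\end{aligned}
\end{equation}
After shrinking $\mathcal N$, this holds at $t=0$. Suppose that it holds up to a time $t'$. Follow a cell of group $i$ up to time $t'$, or up to $\min\{t',T\}$ if $i$ is not good.

While the cell stays in its lane, it cannot reach the last inner disc by time $t^*$, nor by time $T$ if $i$ is not good. Up to time $T$ it is therefore in situation (A), in situation (B), or in a working trap. So Lemma~\ref{lem:lock} applies. From time $Cw$ on, the cell advances with $\dot\sigma\ge\eps/(2|\partial_\sigma\Lambda_i|)$ until it enters a trap. If $i$ is good, it does so by time $T$. The last two lines of \eqref{eq:boot} then keep the trap working, so the lemma continues to apply and the cell passes neither end of the trap. Throughout,
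\[
|\zeta(t)-\zeta(0)|\le w(3\pi+CT+\pi)<1 .
\]
Hence the cell does not leave its lane during the time considered.

Let $t\le t'$ lie in $[t_{p-1},t_p]$, where $p=jn+i$. By Step 4, all earlier transfers are complete and no later one has begun. So every group $i'\ne i$ lies in $P_{i',j}\cup P_{i',j+1}$. For $s\in[j/J,(j+1)/J]$, every point of these two sites is within $4\kappa$ of every point of $\Psi_s(Q_{i'})$. Couple group $i'$ with $(1-\gamma)(\Psi_s)_\#(\mu^0|_{Q_{i'}})$. The mass left over is at most $\kappa+\gamma+m_i\le3\kappa$. Therefore
\begin{equation}\label{eq:track}
W_1(\rho_t,\mu^s)\le7\kappa<\delta_1 .
\end{equation}
The same bound holds with $s=0$ for $t\le t_0$, when all groups are in their first sites. It holds with $s=1$ for $t^*\le t\le T$, when all are in their last sites. For $t\ge T$ we couple only the good groups, and \eqref{eq:bad} gives
\[
W_1(\rho_t,\nu)\le7\kappa+\delta/3+\delta^2/4<\delta .
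\]

Thus each inequality in \eqref{eq:boot} is strict as long as it holds. By \eqref{eq:track} with $s=1$, the second and third also hold strictly at the beginning of their time intervals. By continuity, \eqref{eq:boot} and the improved bounds hold for all times. The theorem follows with $t(s)=t_{n\lfloor sJ\rfloor}$.
\end{proof}

\section{Arbitrary patterns in the macroscopic setting}\label{sec:main}

In this section we verify the hypotheses of Theorem~\ref{thm:steer}. Fix a nondegenerate density $\rin$, and let $\mathcal Z$ be its finite set of critical points. At short interaction range, $\Gamma$ turns out to be negative away from the critical points of the density. We therefore use paths which neither move nor create critical points.

\subsection{Paths of densities}
A continuous, piecewise smooth path $(\mu^s)_{0\le s\le1}$ of smooth positive probability densities is called \emph{admissible} if it has the following two properties.
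\begin{itemize}
\item The set of critical points of every $\mu^s$ is $\mathcal Z$.
\item On a fixed neighbourhood of each point of $\mathcal Z$ we have $\mu^s=\alpha_s\rin+\alpha_s'$, with constants $\alpha_s>0$ and $\alpha_s'\in\R$.
\end{itemize}
Admissible paths can be reversed and concatenated. Following Moser \cite{Mos}, we have $\mu^s=(\Psi_s)_\#\mu^0$, where $\Psi$ is the flow of $\nabla\psi_s/\mu^s$ and $-\Delta\psi_s=\partial_s\mu^s$.

\begin{lmm}\label{lem:path}
The endpoints of the admissible paths starting at $\rin$ are dense in $\PP$.
\end{lmm}

\begin{proof}
It suffices to approximate a measure with finitely many atoms, none in $\mathcal Z$. Around the atoms choose small disjoint closed discs which avoid $\mathcal Z$ and whose areas are proportional to the masses. Let $x_*$ be a maximum point of $\rin$. Let $D$ be the component containing $x_*$ of a closed superlevel set, at a level so close to the maximum that $D$ is a smooth topological disc. We take $D$ disjoint from the other discs, of much smaller area, and with $D\cap\mathcal Z=\{x_*\}$.

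Join $D$ to each of the other discs by disjoint thin bands avoiding $\mathcal Z$, and round the corners. The union is a smooth topological disc $D'$, and its normalised area measure is as close to the given measure as we wish. Pushing the boundary of $D$ out along the bands gives a smooth isotopy $\Phi_s$ of $\Omega$ with $\Phi_0=\mathrm{id}$ and $\Phi_1(D)=D'$, which is the identity near $\mathcal Z$.

Let $g=h(\rin)$ on $D$ and $g=0$ elsewhere. Here $h$ is smooth and nondecreasing, and is chosen so that $g=0$ near $\partial D$ and $g=1$ on $D$ outside a thin boundary layer. Follow first $\rin+sKg$ and then $(\rin+Kg)\circ\Phi_s^{-1}$, for $0\le s\le1$, always dividing by the total mass. On $D$ the gradient of $\rin+sKg$ is $(1+sKh'(\rin))\nabla\rin$, so this path is admissible. If the layer is thin and $K$ is large, the endpoint is close to the normalised area measure of $D'$.
\end{proof}

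\subsection{Choice of the scaling}
For constant $\eta$, the function $\Gamma$ may be positive on a small set next to each critical point. By \eqref{eq:nondeg}, this set moves when $\eta$ changes. We avoid it by letting $\eta_G$ jump across a short slit.

\begin{lmm}\label{lem:slit}
Let $(\mu^s)$ be admissible. For every sufficiently large $\eta_*$, hypothesis \textup{(H1)} holds with a bounded function $\eta_G\ge\eta_*$.
\end{lmm}

\begin{proof}
Let $\mu$ be a smooth function and let $g$ be one of the force coefficients. Substituting $z=\eta(x-y)$ and using Taylor's formula, we obtain
\begin{equation}\label{eq:taylor}
\begin{aligned}
\int\eta g(\eta|x-y|)(x-y)\mu(y)\dd y&=\eta^{-2}\int_{\R^2}g(|z|)\,z\,\mu(x-z/\eta)\dd z\\
&=-\frac{\pi M_3(g)}{\eta^3}\nabla\mu(x)-\frac{\pi M_5(g)}{8\eta^5}\nabla\Delta\mu(x)+O\bigl(\eta^{-7}\|\mu\|_{C^5}\bigr).
\end{aligned}
\end{equation}
The terms of even order vanish by symmetry. Hence
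\[
\Gamma=\pi^2M_3(f_1)M_3(f_2)\,\eta^{-6}\,A_1\cdot A_2,\qquad A_k=\nabla\mu+p_k\eta^{-2}\nabla\Delta\mu+O(\eta^{-4}),
\]
where $p_k=M_5(f_k)/(8M_3(f_k))$. By Assumption~\ref{ass}(a), both $p_k$ are positive and the prefactor is negative. So we need a positive lower bound for $A_1\cdot A_2$, which may depend on $\eta_*$.

Outside a small fixed neighbourhood of $\mathcal Z$, the gradients $|\nabla\mu^s|$ are bounded below. There every sufficiently large $\eta$ works. Near $x_0\in\mathcal Z$ and for large $\eta$, we have $\Gamma(x,\eta;\mu^s)=\alpha_s^2\,\Gamma(x,\eta;\rin)$, because constants do not contribute to $a$ or $b$. Since $\inf_s\alpha_s>0$, it remains to treat $\mu=\rin$ near $x_0$.

Put
\[
v=\nabla\Delta\rin(x_0)\ne0,\qquad Z=\eta_*^2\,D^2\rin(x_0)(x-x_0),\qquad\beta=(\eta_*/\eta)^2\in(0,1].
\]
Near $x_0$ we have $|\nabla\rin|\ge\frac12|Z|\eta_*^{-2}$ and $|A_k-\nabla\rin|\le C\eta_*^{-2}$, with $C$ independent of $\eta_*$. With $R=8C$, it follows that $A_1\cdot A_2\ge\frac14|\nabla\rin|^2\ge R^2\eta_*^{-4}/16$ for $|Z|\ge R$ and all $\beta$. On $\{|Z|\le R\}$ we have $\eta_*^2A_k\to Z+p_k\beta v$ as $\eta_*\to\infty$, uniformly in $Z$ and $\beta$. With $\xi=-Z\cdot v/|v|^2$,
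\begin{equation}\label{eq:product}
(Z+p_1\beta v)\cdot(Z+p_2\beta v)\ge|v|^2(\xi-p_1\beta)(\xi-p_2\beta).
\end{equation}

Let $p_-=\min_kp_k$, $p_+=\max_kp_k$ and $\beta_0=p_-/(4p_+)$. Where $\xi<p_-/2$ or $|Z|\ge R+1$, put $\beta=1$. Where $\xi>p_-/2$, let $\beta\in[\beta_0,1]$ be a smooth function of $|Z|$ which equals $\beta_0$ for $|Z|\le R$ and $1$ for $|Z|\ge R+1$. Then $\beta$ is smooth off the segment
\[
\{\xi=p_-/2,\ |Z|\le R+1\}.
\]
For $|Z|\le R$, the right-hand side of \eqref{eq:product} is at least $|v|^2p_-^2/16$ on both sides of this segment. This gives the required bound for large $\eta_*$.

Let $G$ be the complement of these finitely many short disjoint segments. It is open, connected, dense and of full Lebesgue measure. Set $\eta_G=\eta_*/\sqrt\beta$ near $\mathcal Z$ and $\eta_G=\eta_*$ elsewhere.
\end{proof}

\subsection{Approximation of an arbitrary target}
We can now solve Problem~\ref{prob} for nondegenerate initial densities.

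\begin{thrm}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\rin$ be nondegenerate. Let $\nu_1,\dots,\nu_m,\rdes\in\PP$, where $m\ge0$, and let $\delta>0$. Then there are a smooth time-independent control $u\colon\Omega\to\R\times[\eta_{\min},\infty)$, times $T_1\le\dots\le T_m\le T$, and a weak neighbourhood $\mathcal N$ of $\rin$ such that every solution of \eqref{eq:state} with $\rho_0\in\mathcal N$ satisfies
\[
W_2(\rho_{T_k},\nu_k)<\delta\quad(1\le k\le m),\qquad W_2(\rho_t,\rdes)<\delta\quad\text{for all }t\ge T .
\]
\end{thrm}

\begin{proof}
Since $W_2^2\le W_1$ and $\delta$ is arbitrary, it suffices to prove the statement for $W_1$.

We first replace the target by a pinnable measure. Choose a finite sum $\sum_jm_j\delta_{y_j}$ within $\delta/4$ of $\rdes$, with $m_j>0$ and distinct $y_j\notin\mathcal Z$. Choose $\varrho<\min\{\delta/4,1/10\}$ such that the discs $B(y_j,4\varrho)$ are disjoint and avoid $\mathcal Z$. For $\eta\ge\eta_1:=\eta_{\min}/(2\varrho)$ the interaction range is at most $\varrho$. Take a real number $d\in(0,\varrho)$ with $d_0/d>\eta_1$, and split each atom into a pair:
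\[
\nu=\sum_j\frac{m_j}2\bigl(\delta_{y_j-d/2}+\delta_{y_j+d/2}\bigr).
\]
For $\eta\ge\eta_1$ an atom of $\nu$ interacts only with its partner. At such an atom,
\[
\Gamma=\Bigl(\frac{m_j\eta d}2\Bigr)^2f_1(\eta d)f_2(\eta d),\qquad|b|=\frac{m_j\eta d}2\,|f_A(\eta d)| .
\]
By Assumption~\ref{ass}(b), $f_1(d_0)=0$ and $f_2(d_0)=-(1-\chi)f_A(d_0)\ne0$. So $\nu$ is pinnable in $I_0=[\eta_1,2d_0/d]$, with $\eta_0=d_0/d$. Let $\delta_0$ be given by Lemma~\ref{lem:trap}, and put $\delta'=\min\{\delta_0,\varrho/2\}$.

We apply Lemma~\ref{lem:path} repeatedly, returning to $\rin$ between applications. This gives an admissible path from $\rin$ which passes within $\delta/2$ of $\nu_1,\dots,\nu_m$ in this order and ends at a density $\tilde\mu$ with $W_1(\tilde\mu,\nu)<\delta'^2/4$.

Next we perturb $\tilde\mu$ to obtain (H2). Let $h\colon\Omega\to\R^2$ be smooth with mean zero, supported in $\bigcup_jB(y_j,3\varrho)$, and equal to $x-y_j$ on $B(y_j,2\varrho)$. Radial cut-offs give such a function. For small $\xi\in\R^2$, the segment from $\tilde\mu$ to $\mu^1=\tilde\mu+\xi\cdot h$ is admissible, because $\nabla\tilde\mu\ne0$ on $\supp h$. Also $W_1(\mu^1,\nu)\le\delta'^2/4$ for small $\xi$.

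Let $U=\bigcup_jB(y_j,\varrho)$. This set contains all points at distance less than $\delta'$ from $\supp\nu$. For $y\in U$ and $\eta\ge\eta_1$, the function $\xi\cdot h$ is affine within the interaction range of $y$. For it, the expansion \eqref{eq:taylor} is exact, so
\[
b(y,\eta;\mu^1)=b(y,\eta;\tilde\mu)-\pi M_3(f_A)\,\eta^{-3}\xi .
\]
Here $M_3(f_A)=(M_3(f_1)-M_3(f_2))/(1-\chi)\ne0$. By the first line of \eqref{eq:taylor}, the map
\[
U\times(\eta_{\min},\infty)\ni(y,\eta)\longmapsto\frac{\eta^3\,b(y,\eta;\tilde\mu)}{\pi M_3(f_A)}\in\R^2
\]
is smooth. By Sard's theorem we may take $\xi$ to be a regular value. Its preimage is then empty or a one-dimensional manifold, and the projection of the preimage to $U$ is a Lebesgue null set. Thus, for almost every $y\in U$, we have $b(y,\eta;\mu^1)\ne0$ for all $\eta\ge\eta_1$.

Append the segment to the path, and apply Lemma~\ref{lem:slit} with $\eta_*\ge\eta_1$. Let $I\subset[\eta_1,\infty)$ be a compact interval containing $I_0$ and the values of $\eta_G$. Then Theorem~\ref{thm:steer} applies with $\delta'$ in place of $\delta$. For $t\ge T$ it gives
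\[
W_1(\rho_t,\rdes)<\delta'+d/2+\delta/4<\delta .
\]
If $s_1\le\dots\le s_m$ are the parameters at which the path passes near $\nu_1,\dots,\nu_m$, then $T_k=t(s_k)$ satisfies $W_1(\rho_{T_k},\nu_k)<\delta'+\delta/2<\delta$.
\end{proof}

\begin{rmrk}\label{rem:bound}
Suppose that $f_1(0)>0$ and $f_2(0)>0$, as for the K\"ucken--Champod forces. Then no bound $\eta\le\eta_{\max}$ allows Problem~\ref{prob} to be solved for all targets and all $\delta$, whatever the initial datum.

To see this, choose $d>0$ so small that $f_1,f_2>0$ on $[0,\eta_{\max}d]$, and let $\rdes=\frac12(\delta_{-d/2}+\delta_{d/2})$. Let $\varphi$ be smooth and equal to $|x|^2$ near the two atoms. The functional
\[
\mu\mapsto\int\min_{\theta\in\R,\ \eta_{\min}\le\eta\le\eta_{\max}}\nabla\varphi(x)\cdot V(x,(\theta,\eta);\mu)\dd\mu(x)
\]
is weakly continuous. It is positive at $\rdes$, because the atoms repel each other along both principal axes. If a solution stayed in a small neighbourhood of $\rdes$, the bounded quantity $\int\varphi\dd\rho_t$ would grow at least linearly, which is impossible.
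\end{rmrk}

\section{The discrete optimal control problem}\label{sec:discrete}

In this section we return to the particle system. The usual mean-field estimates deteriorate exponentially in time. They are not needed here, since Theorem~\ref{thm:main} covers a whole weak neighbourhood of $\rin$.

Let $X_1,X_2,\dots$ be independent with law $\rin$. Let $\rho^N_t$ be the empirical measure of \eqref{eq:particles} with $x_j(0)=X_j$. We use the cost \eqref{eq:cost} for $\rho_T^N$ as well, without the factor $N$ which \cite{BKT} places in front of the discrete Wasserstein term.

\begin{thrm}\label{thm:discrete}
Let Assumption~\ref{ass} hold, let $\rin$ be nondegenerate and let $\rdes\in\PP$.
\begin{itemize}
\item[(a)] For every $\delta>0$ there are a control and constants $T_\delta,C_\delta,c_\delta>0$, all independent of $N$ and of the sample, such that
\[
\mathbb P\bigl(W_2(\rho^N_t,\rdes)<\delta\text{ for all }t\ge T_\delta\bigr)\ge1-C_\delta e^{-c_\delta N}.
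\]
\item[(b)] Consider the infima of $\mathcal J(\rho_T,u)$ and $\mathcal J(\rho^N_T,u)$ over controls with $\eta\le\eta_{\max}$, where $\rho_0=\rin$. Both tend to zero, the second almost surely, as $T,N,\eta_{\max}\to\infty$ and $\lambda_1,\lambda_2\to0$. No relation between these parameters is required.
\end{itemize}
\end{thrm}

\begin{proof}
Let $u_\delta$, $T_\delta$ and $\mathcal N$ be given by Theorem~\ref{thm:main}. The set $\mathcal N$ contains a neighbourhood of $\rin$ defined by finitely many continuous test functions. Hoeffding's inequality gives $\mathbb P(\rho_0^N\notin\mathcal N)\le C_\delta e^{-c_\delta N}$, which proves (a).

By the Borel--Cantelli lemma, almost surely $\rho_0^N\in\mathcal N$ for all large $N$. For such $N$, for $T\ge T_\delta$, and for $\eta_{\max}$ so large that $u_\delta$ is allowed, both infima are at most $\delta^2/2+C(u_\delta)(\lambda_1+\lambda_2)$. Letting $\delta\to0$ along a sequence proves (b).
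\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{ass}, a smooth static field of orientations and scalings brings a generic smooth positive density arbitrarily close to any pattern and keeps it there, provided that no upper bound on the scaling is fixed in advance. This holds for the mean-field equation and, with high probability, for large particle systems. For fixed bounds, the function $\Gamma$ gives a necessary condition for limits of steady states and sufficient conditions for holding and reaching a pattern.

The construction is qualitative. Its controls oscillate rapidly, and we have not estimated their norm or the formation time. We also do not show that the solution converges to a steady state, since a small part of the mass is left uncontrolled. Finally, the results do not cover samples from the exactly uniform density, which are used in the simulations of \cite{BKT}. There the pattern has to grow out of the sampling noise, and it remains open whether a control chosen independently of the sample can prescribe it.

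\end{document}
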